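# Generalised Impulse Responses Can Miss Common Trends in Nonlinear Structural VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Mavroeidis (2024) characterised the shocks that have permanent effects in a class of cointegrated nonlinear SVARs, with later shocks set to zero. They suggested that the same characterisation should hold for generalised impulse responses, which average over later shocks. We show that it need not. For every $q\ge2$, their class contains a two-lag piecewise affine model with $q$ common trends in which the generalised response of every variable to every shock tends to zero. Our general results assume a bi-Lipschitz left-hand side, and i.i.d. shocks with a density and finite variance. The suggestion is then correct with one common trend, in threshold affine models, and in piecewise linear models with at most two kinks; it can fail with three. Responses to transitory shocks decay exponentially, whereas from almost every steady state the response to a permanent shock at horizon $h$ is not $o(h^{-\kappa\sqrt q})$. Here $\kappa$ is the distortion of the map from trends to steady states. Examples with four trends show that the linear dependence of this exponent on $\kappa$ is optimal.

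## 1 Introduction

In a cointegrated linear structural VAR (SVAR),
$$\Phi_0z_t=c+\sum_{i=1}^k\Phi_iz_{t-i}+u_t,\tag{1.1}$$
it is clear what it means for a shock to be permanent. Its effect can be traced with all later shocks switched off, along their realised path, or in expectation, and the three calculations agree. The long-run restrictions of Blanchard and Quah (1989) and King, Plosser, Stock and Watson (1991) therefore concern the same shocks that move the long-horizon forecasts of Beveridge and Nelson (1981).

These calculations differ in the nonlinear SVAR
$$f_0(z_t)=c+\sum_{i=1}^kf_i(z_{t-i})+u_t,\qquad z_t\in\mathbb R^p.\tag{1.2}$$
Duffy and Mavroeidis (2024, henceforth DM) obtained a Granger–Johansen representation for a class $\mathcal M_r$ of such models, which have $q=p-r$ common trends. When later shocks are switched off, a shock is transitory exactly when it lies in a fixed $r$-dimensional subspace $\operatorname{sp}\alpha$. Applied work with nonlinear models, however, usually reports *generalised* impulse responses, which average over later shocks (Koop, Pesaran and Potter, 1996; Potter, 2000). DM suggest, in their Remark 4.2(ii), that the long-run generalised response also has kernel $\operatorname{sp}\alpha$, and leave the question open.

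This paper answers it. Under the regularity conditions of Section 2, DM's characterisation holds along every path of later shocks. Nevertheless, it can fail completely after averaging. For each $q\ge2$ we construct a piecewise affine model with $q$ common trends, two lags and no contemporaneous nonlinearity, in which all generalised responses tend to zero. This is impossible with one trend, or with one lag and linear $f_0$. In DM's piecewise linear VARs, whose kinks can represent occasionally binding constraints, the suggestion is correct with up to two kinks and can fail with three.

We also bound how far the failure can go. The response to a transitory shock decays exponentially. From almost every steady state, the response to a permanent shock cannot decay faster than $h^{-\kappa\sqrt q}$, where $\kappa$ is the distortion of the map from trends to steady states. Thus the rate of decay determines $\operatorname{sp}\alpha$ even when the limit does not. For $q=4$, the exponent is of the right order in $\kappa$.

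Duffy, Mavroeidis and Wycherley (2025) and Duffy and Jiao (2026) study common trends in the one-kink model of Mavroeidis (2021), and Duffy and Mavroeidis (2026) study identification in more general models. We know of no earlier resolution of the question above. It is well known that transforming a random walk can destroy its memory in mean, as the sine function does (Granger and Hallman, 1991; see also Granger, 1995). Such examples discard the level of the walk, whereas ours retain it up to bounded distortion. The closest geometric precedent is Kovalev and Yang (2018), who use rotational symmetry to embed a circle with arbitrarily many vanishing Fourier coefficients. Our lower bound rests on an estimate of Hermite rank in terms of distortion; for the role of Hermite rank in the memory of transformed series, see Dittmann and Granger (2002).

Section 2 sets out the model, and Section 3 derives its long-horizon responses. Section 4 gives the counterexamples, and Section 5 the rates of decay. Section 6 concludes. Proofs are collected in the appendices.

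*Notation.* $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the Euclidean, maximum and Frobenius norms. For a vector $y$, $y^\pm=\max(\pm y,0)$ elementwise. $\partial F$ is the Jacobian of $F$, $\partial_\delta$ the derivative in direction $\delta$, and $\partial^j$ the partial derivative with multi-index $j$. $N$ is a standard Gaussian vector in $\mathbb R^q$. The constant $C$ may change from line to line.

## 2 Model

### 2.1 Framework

In (1.2), normalise $f_i(0)=0$. For $1\le j\le k-1$, put
$$g_j=-\sum_{i=j+1}^kf_i,\qquad \zeta_{j,t}=\sum_{i=j}^{k-1}g_i(z_{t-i+j}),$$
and stack these as $\boldsymbol g$ and $\boldsymbol\zeta_t$. The state is $x_t=(f_0(z_t),\boldsymbol\zeta_{t-1})\in\mathbb R^{kp}$.

Let $D$ be the square matrix of order $p(k-1)$ with blocks $-I_p$ on the diagonal, $I_p$ immediately above it, and zero elsewhere. Let $E=(I_p,0,\dots,0)^\top$ be $p(k-1)\times p$. Given $\alpha\in\mathbb R^{p\times r}$ of rank $r$, let the $q=p-r$ columns of $\alpha_\perp$ be an *orthonormal* basis of $(\operatorname{sp}\alpha)^\perp$, and set
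$$\boldsymbol\alpha=\begin{bmatrix}\alpha&E^\top\\0&I\end{bmatrix},\qquad\boldsymbol\alpha_\perp=\begin{bmatrix}I_p\\-E\end{bmatrix}\alpha_\perp .$$
Blocks of dimension zero are omitted.

**Definition 2.1** (DM, Definition 2.1). The model (1.2) belongs to $\mathcal M_r$ if:

(i) $f_0$ is a homeomorphism of $\mathbb R^p$;

(ii) $c=\alpha\mu$ and $\sum_{i=1}^kf_i-f_0=\alpha\theta$, for some $\mu\in\mathbb R^r$ and $\theta:\mathbb R^p\to\mathbb R^r$;

(iii) there is a compact set $\mathcal B$ of matrices such that $\{I+\boldsymbol\beta^\top\boldsymbol\alpha:\boldsymbol\beta\in\mathcal B\}$ has joint spectral radius less than one, and such that for all $x,x'$ the map
$$\Xi(w,\boldsymbol\zeta)=\big(\mu+\theta(f_0^{-1}(w)),\ \boldsymbol g(f_0^{-1}(w))+D\boldsymbol\zeta\big)$$
satisfies $\Xi(x)-\Xi(x')=\boldsymbol\beta^\top(x-x')$ for some $\boldsymbol\beta\in\mathcal B$.

The condition on the joint spectral radius means that there is a $\rho\in(0,1)$ such that every product of $t$ of these matrices has norm at most $C\rho^t$ (Jungers, 2009). By DM's Lemma 2.1,
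$$x_t=x_{t-1}+\boldsymbol\alpha\,\Xi(x_{t-1})+(u_t,0).\tag{2.1}$$
Hence the *trend*
$$s_t=\boldsymbol\alpha_\perp^\top x_t=\alpha_\perp^\top\Big[f_0(z_t)-\sum_{i=1}^{k-1}g_i(z_{t-i})\Big]\tag{2.2}$$
is a random walk, with $s_t=s_{t-1}+\alpha_\perp^\top u_t$.

### 2.2 Assumptions

**Assumption LIP.** The model belongs to $\mathcal M_r$ with $r<p$, and $f_0$ and $f_0^{-1}$ are Lipschitz.

**Assumption IID.** The shocks $\{u_t\}_{t\ge1}$ are i.i.d., with a Lebesgue density, mean zero and variance $I_p$.

A model is *piecewise affine* if each $f_i$ is continuous, and affine on each set of a finite convex partition of $\mathbb R^p$. The Lipschitz requirements in LIP are then automatic.

Under LIP, Definition 2.1(iii) makes each $g_j$ Lipschitz. By DM's Lemma B.4,
$$\chi=\Big(\alpha_\perp^\top\Big[f_0-\sum_{i=1}^{k-1}g_i\Big],\ \theta\Big)$$
is a bi-Lipschitz homeomorphism of $\mathbb R^p$. The steady states of the model are the points
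$$\varphi(s)=\chi^{-1}(s,-\mu),\qquad s\in\mathbb R^q.$$
Let $\underline\ell>0$ and $\overline\ell<\infty$ be the best constants in
$$\underline\ell\,\|s-s'\|\le\|\varphi(s)-\varphi(s')\|\le\overline\ell\,\|s-s'\|.\tag{2.3}$$
We call $\kappa=\overline\ell/\underline\ell$ the *distortion* of the model.

### 2.3 Impulse responses

Fix a history $\mathfrak z=(z_{-1},\dots,z_{-k})$ and a shock $u_0=u$. Write $z_h(u;\mathfrak z)$ for the solution at date $h$, which also depends on $u_1,\dots,u_h$. If these later shocks vanish, then $z_h(u;\mathfrak z)\to\varphi(s_{-1}+\alpha_\perp^\top u)$, by DM's Theorem 4.1. We accordingly call $u$ *transitory* if $u\in\operatorname{sp}\alpha$, and *permanent* otherwise.

**Definition 2.2.** The *generalised impulse response* is
$$G_h(u;\mathfrak z)=\mathbb E[z_h(u;\mathfrak z)-z_h(0;\mathfrak z)].$$
The model *separates shocks in mean* if, for every $\mathfrak z$, the shocks $u$ for which $G_h(u;\mathfrak z)\to0$ are exactly the transitory ones.

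Whenever the responses converge, their limit is linear in $u$, by Theorem 3.1 below. Separation in mean then says that the long-run generalised multiplier has kernel $\operatorname{sp}\alpha$, which is DM's suggestion.

## 3 Long-horizon responses

### 3.1 Limit theory

Define the $p\times q$ matrix
$$M_h=\mathbb E\,\partial\varphi(\sqrt hN)=h^{-1/2}\,\mathbb E[\varphi(\sqrt hN)N^\top],\tag{3.1}$$
where the second equality is Gaussian integration by parts.

**Theorem 3.1.** *Suppose LIP and IID hold.*

(i) *For every history and every realisation of the later shocks, the difference $\Delta_h=z_h(u;\mathfrak z)-z_h(0;\mathfrak z)$ satisfies*
$$\|\Delta_h\|\le C\big(\|\alpha_\perp^\top u\|+\rho^h\|u\|\big),\qquad\max_{0\le i<k}\|\Delta_{h-i}\|\ge C^{-1}\|\alpha_\perp^\top u\|$$
*for all $h\ge0$, where $C$ depends only on the model.*

(ii) *For every $u$ and $\mathfrak z$, $G_h(u;\mathfrak z)-M_h\alpha_\perp^\top u\to0$.*

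(iii) *Suppose also that $\chi_\infty(z)=\lim_{t\to\infty}\chi(tz)/t$ exists for every $z$. Then $\chi_\infty$ is a bi-Lipschitz homeomorphism, and*
$$M_h\to M=\mathbb E\,\partial\varphi_\infty(N),\qquad\text{where }\varphi_\infty(s)=\chi_\infty^{-1}(s,0).$$

**Remark 3.1.** (i). The limit $\chi_\infty$ exists in every piecewise affine model, because each ray eventually stays in one regime. The kernel smoothing in DM's Section 6.3 changes $\chi$ by a bounded function, and so leaves $\chi_\infty$ unchanged. In these models the long-run generalised response is $M\alpha_\perp^\top u$, whatever the history and whatever the shock distribution satisfying IID.

(ii). Koop, Pesaran and Potter (1996) average the baseline over $u_0$, which subtracts $\mathbb EG_h(u_0;\mathfrak z)$ from our response. This term tends to zero by Theorem 3.1 and dominated convergence. The convention therefore does not affect limits, although it can affect rates.

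(iii). Some restriction on $f_0$ is needed. The model with $k=1$, $c=0$, $f_0(z)=(z_1,z_2e^{-2z_1})$ and $f_1=\operatorname{diag}(1,\frac12)f_0$ belongs to $\mathcal M_1$, with $\alpha=(0,1)^\top$. With Gaussian shocks, the response to the transitory shock $\alpha$ is $G_h(\alpha;0)=(e^2/2)^h\alpha$, which diverges.

### 3.2 Models that separate shocks in mean

We say that the model has *$d$ kinks* if $\chi_\infty$ exists and
$$\chi_\infty(z)=Xz+B(A^\top z)^+\tag{3.2}$$
for some $X\in\mathbb R^{p\times p}$ and $A,B\in\mathbb R^{p\times d}$ with $\operatorname{rk}A=d$. DM's piecewise linear VARs have $d\le p$ kinks. Their threshold affine VARs, whose regimes are parallel bands, have at most one kink however many regimes there are.

**Theorem 3.2.** *Under LIP and IID, the model separates shocks in mean in each of the following cases:*

(i) *$q=1$;*

(ii) *$k=1$ and $f_0$ is linear;*

(iii) *the model has at most two kinks.*

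Case (iii) covers the threshold affine VARs, the bivariate piecewise linear VARs, and their smoothed versions in $\mathcal M_r$.

## 4 Counterexamples

We now show that none of the three counts in Theorem 3.2 can be raised.

### 4.1 Two trends and two lags

Let $P=\alpha_\perp\alpha_\perp^\top$, and consider
$$z_t=H(z_{t-1})+w_t,\qquad w_t=Pw_{t-1}+u_t.\tag{4.1}$$
Here $w_t$ is a $q$-dimensional random walk plus white noise, and $H$ will be a contraction in the maximum norm. Thus $z_t$ is a stable nonlinear filter of a linearly cointegrated process. Eliminating $w_t$ gives (1.2) with $k=2$, $c=0$, $f_0=I$, $f_1=H+P$ and $f_2=-PH$.

**Theorem 4.1.** *Let $q\ge2$, and let $\mathcal K$ be any linear subspace of $\mathbb R^q$. For some $p>q$ there is a piecewise affine model (4.1) in $\mathcal M_{p-q}$ such that, under IID and for every history,*
$$G_h(u;\mathfrak z)\to0\iff\alpha_\perp^\top u\in\mathcal K.$$
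*In particular, when $\mathcal K=\mathbb R^q$ the generalised response to every shock tends to zero.*

**Remark 4.1.** (i). By Theorem 3.1(i), the effect of a permanent shock in this model does not die out on any path. It disappears only through cancellation across paths.

(ii). The choice of norm matters. If $H$ were a Euclidean contraction, then $H(\varphi(s))=\varphi(s)-\alpha_\perp s$ would give
$$2(s-s')^\top\alpha_\perp^\top[\varphi(s)-\varphi(s')]\ge\|s-s'\|^2.$$
It would follow that $\|M_h\delta\|\ge\|\delta\|/2$ for all $\delta$ and $h$.

(iii). We have not tried to minimise $p$.

### 4.2 Three kinks

Our remaining examples have the form
$$f_0(z_t)=Pf_0(z_{t-1})+u_t,\qquad P=\operatorname{diag}(I_q,0_{r\times r}).\tag{4.2}$$
For any homeomorphism $f_0$ fixing the origin, this model belongs to $\mathcal M_r$. Indeed, one may take $\alpha=(0,I_r)^\top$, $\theta=-\alpha^\top f_0$ and $\mathcal B=\{-\alpha\}$, so that $I+\boldsymbol\beta^\top\boldsymbol\alpha=0$. With $\alpha_\perp=(I_q,0)^\top$, we have $\varphi(s)=f_0^{-1}(s,0)$.

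Take $q=3$ and $\mathbf 1=(1,1,1)^\top$. For $\epsilon,\gamma>0$ and $(y,v)\in\mathbb R^3\times\mathbb R^r$, define
$$f_0(y,v)=\big(V_\epsilon^{-1}(\gamma Ky^+-y^-),\ v\big),\tag{4.3}$$
where
$$K=\begin{bmatrix}1&-3&12\\12&1&-3\\-3&12&1\end{bmatrix},\qquad V_\epsilon=I_3-\frac{1-\epsilon}{3}\mathbf 1\mathbf 1^\top.$$

**Theorem 4.2.** *For any $r\ge0$, (4.2) and (4.3) define a piecewise linear VAR with three kinks that satisfies LIP. Let $u=(\mathbf 1,0)$. From the zero history and with no later shocks, $z_h=\epsilon u/(10\gamma)$ for all $h\ge0$. However, for every sufficiently small $\epsilon$ there is a $\gamma_*>0$ such that, under IID and for every history:*

(i) *if $\gamma=\gamma_*$, then $G_h(u;\mathfrak z)\to0$;*

(ii) *if $\gamma<\gamma_*$, then $G_h(u;\mathfrak z)$ converges to a strictly negative multiple of $u$.*

Exact cancellation here requires a particular value of $\gamma$, but the reversal of sign holds on an interval. On that interval, a shock that would by itself raise three variables permanently lowers the long-horizon forecast of each.

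## 5 Rates of decay

Write $G_h(u;s)$ for the response from the steady-state history $z_{-1}=\dots=z_{-k}=\varphi(s)$.

**Theorem 5.1.** *Suppose LIP and IID hold, and let $u$ be permanent. Then:*

(i) *for every non-empty open set $\mathcal O\subset\mathbb R^q$,*
$$\liminf_{h\to\infty}\ h^{\kappa\sqrt q}\sup_{s\in\mathcal O}\|G_h(u;s)\|>0;$$

(ii) *for Lebesgue-almost every $s\in\mathbb R^q$,*
$$\limsup_{h\to\infty}\ h^{\kappa\sqrt q}\,\|G_h(u;s)\|>0.$$

The exponent depends on the model only through $\kappa$ and $q$. Together with Theorem 3.1(i), this yields a corrected form of DM's suggestion.

**Corollary 5.1.** *Under LIP and IID, the following are equivalent:*

(i) *$u\in\operatorname{sp}\alpha$;*

(ii) *$G_h(u;\mathfrak z)$ decays exponentially, uniformly in $\mathfrak z$;*

(iii) *$G_h(u;s)=o(h^{-\kappa\sqrt q})$ for all $s$ in some set of positive measure.*

No exponent that is independent of $\kappa$ can replace $\kappa\sqrt q$, even when $p$, $q$ and $k$ are fixed.

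**Theorem 5.2.** *For every integer $n\ge2$ there is a model (4.2) satisfying LIP, with $p=12$, $q=4$ and $\kappa\le2(n+1)$, such that under standard Gaussian shocks*
$$G_h(u;\mathfrak z)=O(h^{-(n-1)/2})\qquad\text{for every }u\text{ and }\mathfrak z.$$

**Remark 5.1.** Consider models satisfying LIP and IID, with four trends and distortion at most $\kappa_0\ge6$. By Theorems 5.1 and 5.2, the supremum of the exponents at which the response to a permanent shock can decay from all histories lies between $(\kappa_0-6)/4$ and $2\kappa_0$. We do not determine the best constant, or the best dependence on $q$.

## 6 Conclusion

Under LIP, the distinction that DM draw between permanent and transitory shocks is valid along every path, so the long-run identifying restrictions based on it are unaffected by our examples. What can fail is the attempt to read that distinction from the limits of generalised impulse responses. Under IID this is safe with one trend or at most two kinks, but otherwise a permanent shock may have no effect on long-horizon forecasts. Its response still cannot decay faster than polynomially, except from a null set of steady states, and in population this suffices to recover the transitory subspace.

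## References

Bally, V., and L. Caramellino (2016): "Asymptotic development for the CLT in total variation distance," *Bernoulli*, 22, 2442–2485.

Beveridge, S., and C. R. Nelson (1981): "A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the 'business cycle'," *Journal of Monetary Economics*, 7, 151–174.

Blanchard, O. J., and D. Quah (1989): "The dynamic effects of aggregate demand and supply disturbances," *American Economic Review*, 79, 655–673.

Dittmann, I., and C. W. J. Granger (2002): "Properties of nonlinear transformations of fractionally integrated processes," *Journal of Econometrics*, 110, 113–133.

Donoho, D. L., and P. B. Stark (1989): "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, 49, 906–931.

Duffy, J. A., and X. Jiao (2026): "Inference on common trends in a cointegrated nonlinear SVAR," arXiv:2507.22869.

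Duffy, J. A., and S. Mavroeidis (2024): "Common trends and long-run identification in nonlinear structural VARs," arXiv:2404.05349, September version.

Duffy, J. A., and S. Mavroeidis (2026): "Identification in (endogenously) nonlinear SVARs is easier than you think," arXiv:2604.07718.

Duffy, J. A., S. Mavroeidis, and S. Wycherley (2025): "Cointegration with occasionally binding constraints," *Journal of Econometrics*.

Granger, C. W. J. (1995): "Modelling nonlinear relationships between extended-memory variables," *Econometrica*, 63, 265–279.

Granger, C. W. J., and J. Hallman (1991): "Nonlinear transformations of integrated time series," *Journal of Time Series Analysis*, 12, 207–224.

Jungers, R. (2009): *The Joint Spectral Radius: Theory and Applications*, Springer.

King, R. G., C. I. Plosser, J. H. Stock, and M. W. Watson (1991): "Stochastic trends and economic fluctuations," *American Economic Review*, 81, 819–840.

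Koop, G., M. H. Pesaran, and S. M. Potter (1996): "Impulse response analysis in nonlinear multivariate models," *Journal of Econometrics*, 74, 119–147.

Kovalev, L. V., and X. Yang (2018): "Fourier series of circle embeddings," arXiv:1808.04817.

Lazarev, O., and E. H. Lieb (2013): "A smooth, complex generalization of the Hobby–Rice theorem," *Indiana University Mathematics Journal*, 62, 1133–1141.

Mavroeidis, S. (2021): "Identification at the zero lower bound," *Econometrica*, 89, 2855–2885.

McShane, E. J. (1934): "Extension of range of functions," *Bulletin of the American Mathematical Society*, 40, 837–842.

Potter, S. M. (2000): "Nonlinear impulse response functions," *Journal of Economic Dynamics and Control*, 24, 1425–1446.

Samelson, H., R. M. Thrall, and O. Wesler (1958): "A partition theorem for Euclidean $n$-space," *Proceedings of the American Mathematical Society*, 9, 805–807.

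## Appendix A. Auxiliary lemmas

LIP and IID are maintained in Appendices A–C. Let $\sigma(s)$ be the state associated with a history that is constant at $\varphi(s)$. Then $\sigma$ is Lipschitz, $\Xi(\sigma(s))=0$, and $\sigma(s)$ has trend $s$. Write
$$S_n=\sum_{t=1}^n\alpha_\perp^\top u_t,\qquad\varphi_h(x)=h^{-1/2}\varphi(\sqrt hx),\qquad W_F(x)=\mathbb EF(x+N),$$
where $F:\mathbb R^q\to\mathbb R^p$ is any Lipschitz map.

**Lemma A.1.** (i) *Any two solutions of (2.1) with the same shocks for $t\ge1$ satisfy*
$$\|x_t-x_t'\|\le C\big(\|s_0-s_0'\|+\rho^t\|x_0-x_0'\|\big).$$
(ii) *For non-random $x_0$, $\sup_t\mathbb E\|x_t-\sigma(s_t)\|\le C(1+\|x_0-\sigma(s_0)\|)$.*

**Lemma A.2.** *For large $n$ there is an event, on an extended probability space and of probability at least $1-e^{-n/C}$, conditional on which $S_n$ has a smooth density $p_n$. For each fixed $j$, $\int|\partial^jp_n|=O(n^{-|j|/2})$.*

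**Lemma A.3.** *For large $h$ there are smooth maps $W_h:\mathbb R^q\to\mathbb R^p$ with the following properties.*

(i) *If $\mathfrak z$ has trend $s_{-1}=s$, and $\delta=\alpha_\perp^\top u$, then*
$$G_h(u;\mathfrak z)=\sqrt h\,\Big[W_h\Big(\frac{s+\delta}{\sqrt h}\Big)-W_h\Big(\frac s{\sqrt h}\Big)\Big]+O(\rho^{\sqrt h}).$$
*For fixed $u$, the error is uniform over steady-state histories.*

(ii) *For each $j\ne0$, $\sup_x\|\partial^jW_h(x)\|=O(1)$.*

(iii) *Every sequence of horizons tending to infinity has a subsequence along which $\varphi_h$ converges locally uniformly to a map $F$ satisfying the bounds (2.3). Along it, $W_h\to W_F$ locally uniformly with all derivatives, and $M_h\to\partial W_F(0)$.*

**Lemma A.4.** *If $F$ satisfies the bounds (2.3) and $\delta\ne0$, then $\partial^j\partial_\delta W_F(0)\ne0$ for some $j$ with $|j|\le2\kappa\sqrt q$.*

## Appendix B. Proofs of auxiliary lemmas

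*Proof of Lemma A.1.* (i). The trends differ by $\delta=s_0-s_0'$ at every date. The columns of $\boldsymbol\alpha$ form a basis of $\ker\boldsymbol\alpha_\perp^\top$, so
$$x_t-x_t'=\bar\delta+\boldsymbol\alpha w_t,\qquad\bar\delta=\boldsymbol\alpha_\perp(\boldsymbol\alpha_\perp^\top\boldsymbol\alpha_\perp)^{-1}\delta,$$
for a unique $w_t$. By (2.1) and Definition 2.1(iii),
$$w_t=(I+\boldsymbol\beta_t^\top\boldsymbol\alpha)w_{t-1}+\boldsymbol\beta_t^\top\bar\delta$$
for some $\boldsymbol\beta_t\in\mathcal B$. Iterating gives $\|w_t\|\le C\rho^t\|w_0\|+C\|\delta\|$.

(ii). Let $x^{(j)}$ be the solution restarted at $\sigma(s_j)$ at date $j$. At date $j\ge1$, the states $x_j^{(j-1)}=\sigma(s_{j-1})+(u_j,0)$ and $x_j^{(j)}=\sigma(s_j)$ have the same trend, and are within $C\|u_j\|$ of each other. Telescoping and applying (i),
$$\|x_t-\sigma(s_t)\|\le C\rho^t\|x_0-\sigma(s_0)\|+C\sum_{j=1}^t\rho^{t-j}\|u_j\|.$$
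Now take expectations. ∎

*Proof of Lemma A.2.* We use a standard splitting argument (see e.g. Bally and Caramellino, 2016). If $S_1$ has density $\nu$, then the density of $S_2$ dominates $\min(\nu,1)*\min(\nu,1)$, which is continuous and not identically zero. It therefore dominates $\epsilon\varrho$ for some $\epsilon\in(0,1)$ and some probability density $\varrho=b^2$ with $b$ smooth and compactly supported.

Each consecutive pair of increments can thus be drawn from $\varrho$ with probability $\epsilon$, and from a residual law otherwise. Condition on at least $m=\lceil\epsilon n/4\rceil$ pairs being drawn from $\varrho$. By Hoeffding's inequality, this event has the required probability. The conditional law of $S_n$ is the convolution of $\varrho^{*m}$ with a probability measure.

The score $\partial_i\varrho/\varrho$ has mean zero and variance at most $4\int(\partial_ib)^2$. For $l$ independent draws from $\varrho$, the ratio $\partial_i\varrho^{*l}/\varrho^{*l}$ is the conditional expectation of their average score, given their sum. Hence $\int|\partial_i\varrho^{*l}|\le Cl^{-1/2}$. To finish, split $\varrho^{*m}$ into $|j|$ convolution powers of nearly equal order, and place one derivative on each. ∎

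*Proof of Lemma A.3.* Put $m=\lfloor\sqrt h\rfloor$, $n=h-m$, and $\Psi_m(s)=\mathbb E[z_m\mid x_0=\sigma(s)]$. By Lemma A.1(i), $\Psi_m$ is Lipschitz uniformly in $m$. By Lemma A.1(ii),
$$\|\Psi_m(s)-\varphi(s)\|\le C+\mathbb E\|\varphi(s+S_m)-\varphi(s)\|\le C\sqrt m\tag{B.1}$$
uniformly in $s$. Let $Y_n$ have density $p_n$, and define
$$W_h(x)=h^{-1/2}\,\mathbb E\Psi_m(\sqrt hx+Y_n).$$

(i). Replacing $x_n$ by $\sigma(s_n)$ preserves the trend, so it changes $z_h$ by at most $C\rho^m\|x_n-\sigma(s_n)\|$. The Markov property and Lemma A.1(ii) give
$$\|\mathbb Ez_h-\mathbb E\Psi_m(s_0+S_n)\|\le C\rho^m(1+\|x_0-\sigma(s_0)\|).$$
For steady-state histories, $\|x_0-\sigma(s_0)\|\le C\|u\|$. Apply the display with $u_0=u$ and with $u_0=0$, and subtract. Since $\Psi_m(\cdot+\delta)-\Psi_m$ is bounded by $C\|\delta\|$, replacing $S_n$ by $Y_n$ in the difference costs $O(e^{-n/C})$.

(ii). Place one derivative on $\Psi_m$ and the rest on $p_n$. Lemma A.2 gives the bound $C(h/n)^{(|j|-1)/2}$.

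(iii). Each $\varphi_h$ satisfies (2.3), and $\varphi_h(0)\to0$. The Arzelà–Ascoli theorem supplies the subsequence and $F$. By (B.1),
$$W_h(x)=\mathbb E\varphi_h(x+Y_n/\sqrt h)+o(1).$$
The vectors $Y_n/\sqrt h$ converge in law to $N$ and have bounded second moments, so $W_h\to W_F$ pointwise. By (ii) and Arzelà–Ascoli again, all derivatives converge locally uniformly. Finally,
$$M_h=\mathbb E[\varphi_h(N)N^\top]\to\mathbb E[F(N)N^\top]=\partial W_F(0).\qquad∎$$

*Proof of Lemma A.4.* After a rotation, we may take $\delta$ to point along the first coordinate axis. Suppose that $n\ge1$ and that all derivatives of $\partial_\delta W_F$ of order less than $n$ vanish at zero. It suffices to show that $n\le2\kappa\sqrt q$.

Define
$$U(x)=F(x)-F(-x_1,x_2,\dots,x_q).$$
Then $\|U(x)\|\ge2\underline\ell|x_1|$, and $\|\partial U\|_F\le2\overline\ell\sqrt q$ almost everywhere. Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials. The coefficient $\mathbb E[U(N)\mathrm{He}_j(N)]$ is zero if $j_1$ is even, and equals $2\partial^jW_F(0)$ if $j_1$ is odd. Thus $U$ is orthogonal, under the Gaussian law, to all polynomials of degree at most $n$.

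Let $m=\lfloor(n+1)/4\rfloor$ and $Q(x)=\mathrm{He}_m(x_1)/\sqrt{m!}$. In what follows, all functions are evaluated at $N$. We have $\mathbb EQ^2=1$ and $\mathbb E[N_1^2Q^2]=2m+1$. The product $QU$ is orthogonal to polynomials of degree at most $n-m$, so its Hermite expansion gives
$$\mathbb E\|\partial(QU)\|_F^2\ge(n+1-m)\,\mathbb E\|QU\|^2.$$
On the other hand, the product rule and Gaussian integration by parts give
$$\begin{aligned}\mathbb E\|\partial(QU)\|_F^2&=\mathbb E[Q^2\|\partial U\|_F^2]+\mathbb E\big[\partial_1(Q\|U\|^2)\,\partial_1Q\big]\\&=\mathbb E[Q^2\|\partial U\|_F^2]+m\,\mathbb E\|QU\|^2,\end{aligned}$$
because $x_1\partial_1Q-\partial_1^2Q=mQ$. Combining these with the bounds on $U$ and $\partial U$,
$$4\underline\ell^2(2m+1)(n+1-2m)\le(n+1-2m)\,\mathbb E\|QU\|^2\le4q\overline\ell^2.$$
Both $2m+1$ and $n+1-2m$ are at least $n/2$. Hence $n^2\le4q\kappa^2$. ∎

## Appendix C. Proofs of general results

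*Proof of Theorem 3.1.* (i). The upper bound follows from Lemma A.1(i), since $f_0^{-1}$ is Lipschitz. For the lower bound, the two trends differ by $\alpha_\perp^\top u$, and by (2.2) $s_h$ is a Lipschitz function of $(z_h,\dots,z_{h-k+1})$.

(ii). By Lemma A.3(i) and (ii), $G_h(u;\mathfrak z)=\partial W_h(0)\alpha_\perp^\top u+O(h^{-1/2})$. By Lemma A.3(iii), every subsequence has a further subsequence along which $\partial W_h(0)-M_h\to0$.

(iii). The map $\chi_\infty$ inherits the bi-Lipschitz bounds of $\chi$. Its image is closed, and is open by invariance of domain, so it is onto. As $t\to\infty$,
$$\|\varphi(ts)/t-\varphi_\infty(s)\|\le C\,\|(s,-\mu/t)-\chi(t\varphi_\infty(s))/t\|\to0.$$
Now apply dominated convergence to the last expression in (3.1). ∎

*Proof of Theorem 3.2.* By Theorem 3.1(ii), we must show that $M_h\delta\to0$ implies $\delta=0$.

(i). Suppose $M_h\to0$, and choose $h_j\to\infty$ with $\varphi_{h_j}\to F$ as in Lemma A.3(iii). For each $t>0$, (3.1) gives
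$$0=\lim_jM_{\lfloor t^2h_j\rfloor}=t^{-1}\mathbb E[F(tN)N].$$
Hence $\int_0^\infty[F(x)-F(-x)]\,x\,e^{-x^2/(2t^2)}\,dx=0$ for all $t>0$. Uniqueness of Laplace transforms makes $F$ even, which contradicts (2.3).

(ii). If $f_0(z)=\Phi_0z$ and $k=1$, then $\alpha_\perp^\top\Phi_0\varphi(s)=s$. Thus $\alpha_\perp^\top\Phi_0M_h=I_q$ for every $h$.

(iii). If $d=0$, then $\varphi_\infty$ is linear and injective, so suppose $d\in\{1,2\}$. For each diagonal matrix $J$ with entries in $\{0,1\}$, the matrix $X+BJA^\top$ is the Jacobian of $\chi_\infty$ on a non-empty open set. A homeomorphism of $\mathbb R^p$ has constant orientation, so these Jacobians have non-zero determinants of one sign. Writing $\Gamma=A^\top X^{-1}B$, we obtain
$$\det(I_d+\Gamma J)=\det(X+BJA^\top)/\det X>0.\tag{C.1}$$

Suppose $M\delta=0$. Let $y(s)=A^\top\varphi_\infty(s)$, and let $J(s)$ be diagonal with entries $1\{y_i(s)>0\}$. Differentiating $\chi_\infty(\varphi_\infty(s))=(s,0)$ gives, almost everywhere,
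$$X\partial_\delta\varphi_\infty+BJ\,\partial_\delta y=(\delta,0).\tag{C.2}$$
Hence $(I+\Gamma J)\partial_\delta y=b$, where $b=A^\top X^{-1}(\delta,0)$. Since $\mathbb E\,\partial_\delta y(N)=A^\top M\delta=0$,
$$\mathbb E[(I+\Gamma J(N))^{-1}]\,b=0.$$

We claim that this expectation is invertible. For $d=1$ it is positive, by (C.1). For $d=2$ the adjugate is a linear operation, so the expectation is a positive multiple of $\operatorname{adj}(I+\Gamma\Lambda)$, for some diagonal $\Lambda$ with entries in $[0,1]$. The function $\det(I+\Gamma\Lambda)$ is affine in each entry of $\Lambda$, and is positive at the four corners by (C.1). It is therefore positive throughout, which proves the claim.

Thus $b=0$, and so $\partial_\delta y=0$ almost everywhere. Taking expectations in (C.2) gives $(\delta,0)=XM\delta=0$. ∎

*Proof of Theorem 5.1.* Put $\delta=\alpha_\perp^\top u\ne0$ and $n=\lfloor2\kappa\sqrt q\rfloor$. Then
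$$\liminf_{h\to\infty}\ \max_{|j|\le n}\|\partial^j\partial_\delta W_h(0)\|>0,\tag{C.3}$$
since otherwise Lemma A.3(iii) would yield an $F$ contradicting Lemma A.4.

Let $T_h$ be the Taylor polynomial of degree $n+1$, at zero, of $s\mapsto\sqrt h\,W_h(s/\sqrt h)$. Set $R_h=T_h(\cdot+\delta)-T_h$. By Lemma A.3(i) and (ii), uniformly on bounded sets,
$$G_h(u;s)=R_h(s)+O(h^{-(n+1)/2}).\tag{C.4}$$

Fix a norm $|\cdot|_*$ on the $\mathbb R^p$-valued polynomials of degree at most $n+1$. For $|j|\le n$,
$$\partial^j\partial_\delta T_h(0)=h^{-|j|/2}\,\partial^j\partial_\delta W_h(0),$$
so (C.3) gives $|\partial_\delta T_h|_*\ge C^{-1}h^{-n/2}$ for large $h$. A polynomial has period $\delta$ if and only if it is constant in direction $\delta$. The linear maps $T\mapsto T(\cdot+\delta)-T$ and $T\mapsto\partial_\delta T$ therefore have the same kernel on this finite-dimensional space, and define equivalent seminorms. It follows that
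$$|R_h|_*\ge C^{-1}h^{-n/2}\ge C^{-1}h^{-\kappa\sqrt q}.$$
In particular, the error in (C.4) is $o(|R_h|_*)$.

Part (i) follows because the supremum over a ball contained in $\mathcal O$ is an equivalent norm on these polynomials. For (ii), take a subsequence along which $R_h/|R_h|_*$ converges to a polynomial $R\ne0$. The conclusion holds wherever $R(s)\ne0$, and hence almost everywhere. ∎

## Appendix D. Proofs relating to examples

### D.1 Proof of Theorem 4.1

We first construct the steady-state map $\varphi$, and then a model that has it.

**Step 1: a piecewise linear map with zero Gaussian slope.** Let $\omega=e^{2\pi\mathrm i/11}$. The rays through the powers of $\omega$ divide $\mathbb C$ into eleven sectors. Write each $w\in\mathbb C$ as a non-negative combination of the two powers bounding its sector:
$$w=\sum_{j=0}^{10}\lambda_j(w)\,\omega^j.$$
The map $\lambda$ is continuous and linear on each sector, and $\lambda(w)$ has at most two non-zero entries. Define $c_n(w)=\sum_j\lambda_j(w)\omega^{jn}$, so that $c_1(w)=w$ and $c_n(\omega w)=\omega^nc_n(w)$. For $s\in\mathbb R^q$, let $\Phi(s)$ list the real and imaginary parts of
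$$c_n(s_l+\mathrm is_{l+1}),\qquad2\le n\le9,\quad1\le l\le q-1.$$

The law of $Z=N_l+\mathrm iN_{l+1}$ is invariant under multiplication by $\omega$. That rotation multiplies $\mathbb E[c_n(Z)Z]$ by $\omega^{n+1}$, and $\mathbb E[c_n(Z)\bar Z]$ by $\omega^{n-1}$. Both expectations therefore vanish for $2\le n\le9$. The other coordinates of $N$ are independent of $Z$, so
$$\mathbb E[\Phi(N)N^\top]=0.\tag{D.1}$$

**Step 2: secants.** Call $(\delta,d)=(s-s',\Phi(s)-\Phi(s'))$ a *secant*, and a *unit secant* if $\|d\|=1$. The set of secants is closed under multiplication by real scalars. We claim that there is a $C_0>1$ such that any two secants satisfy
$$\|\delta-\tilde\delta\|\le C_0\|d-\tilde d\|,\qquad\|d\|\le C_0\|\delta\|.\tag{D.2}$$

The second bound holds because $\Phi$ is Lipschitz. For the first we use the Vandermonde argument familiar from sparse recovery (e.g. Donoho and Stark, 1989). A signed sum of four values of $\lambda$ has at most eight non-zero entries, and any eight columns of $(\omega^{jn})_{2\le n\le9,\,0\le j\le10}$ are linearly independent. There are finitely many possible supports, so every $v\in\mathbb R^{11}$ with at most eight non-zero entries satisfies
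$$\Big|\sum_jv_j\omega^j\Big|^2\le C\sum_{n=2}^9\Big|\sum_jv_j\omega^{jn}\Big|^2.$$
Applying this for each $l$ and summing proves (D.2).

Put $\eta=C_0^{-4}$. For unit secants, (D.2) gives
$$\begin{aligned}\tilde d^\top d-C_0^{-2}\tilde\delta^\top\delta&=1-\tfrac12\|d-\tilde d\|^2+\tfrac12C_0^{-2}\big(\|\delta-\tilde\delta\|^2-\|\delta\|^2-\|\tilde\delta\|^2\big)\\&\le1-\eta.\end{aligned}\tag{D.3}$$
Negating one secant shows that the bound also holds in absolute value.

**Step 3: a contraction on the steady states.** The unit sphere is totally bounded, so we can choose finitely many unit secants $(\delta_j,d_j)$ such that $\max_jd_j^\top d\ge1-\eta/2$ for every unit secant $(\delta,d)$. Let $\varphi$ have coordinates $d_j^\top\Phi$, and let the matrix $L$ have rows $C_0^{-2}\delta_j^\top$. By (D.3) and homogeneity,
$$\|\varphi(s)-\varphi(s')-L(s-s')\|_\infty\le a\,\|\varphi(s)-\varphi(s')\|_\infty,\qquad a=\frac{1-\eta}{1-\eta/2}<1.\tag{D.4}$$
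Taking one secant to be zero in (D.2) also gives $\|s-s'\|\le2C_0\|\varphi(s)-\varphi(s')\|_\infty$.

We make three adjustments, each of which preserves (D.4).

1. Choose a $q\times q$ matrix $B$ with kernel $\mathcal K$. Append the coordinates $Bs$ to $\varphi(s)$, and the rows of $B$ to $L$.
2. Choose $\nu>\|L^\top L\|$, and write $\nu I_q-L^\top L$ as a finite sum $\sum_ib_ib_i^\top$ with $\|b_i\|\le a/(2C_0)$. This is possible by subdividing its spectral decomposition. For each $i$, append a zero coordinate to $\varphi$ and the row $b_i^\top$ to $L$.
3. Divide $\varphi$ and $L$ by $\sqrt\nu$.

Let $p>q$ be the resulting number of coordinates. Now $L^\top L=I_q$ and, by (D.1),
$$\ker\mathbb E[\varphi(N)N^\top]=\mathcal K.\tag{D.5}$$

Following McShane (1934), define
$$H_j(z)=\inf_{s\in\mathbb R^q}\big\{\varphi_j(s)-(Ls)_j+a\|z-\varphi(s)\|_\infty\big\},\qquad1\le j\le p,$$
where $\varphi_j$ here denotes the $j$th coordinate. By (D.4), $H$ is finite, is $a$-Lipschitz in the maximum norm, and satisfies
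$$H(\varphi(s))=\varphi(s)-Ls.\tag{D.6}$$
In particular, $H(0)=0$.

The map $\varphi$ is linear on each of finitely many polyhedral cones covering $\mathbb R^q$. The infimum over one such cone is the finite value of a linear programme, and so is a maximum of finitely many linear functions of $z$. Each $H_j$ is a finite minimum of these maxima. Hence $H$ is piecewise affine.

**Step 4: membership of $\mathcal M_r$.** Use this $H$ in (4.1), with $\alpha_\perp=L$, $r=p-q$, and $\alpha$ chosen so that $(\alpha,\alpha_\perp)$ is orthogonal. Parts (i) and (ii) of Definition 2.1 hold with $\mu=0$ and $\theta(z)=-\alpha^\top[z-H(z)]$. Also, $g_1=PH$.

For $z\ne z'$, choose $l$ with $|z_l-z_l'|=\|z-z'\|_\infty$. Let $A$ have $l$th column $[H(z)-H(z')]/(z_l-z_l')$, and all other columns zero. Then $H(z)-H(z')=A(z-z')$, and the induced norm satisfies $\|A\|_\infty\le a$. We may therefore take $\mathcal B$ to consist of the matrices
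$$\boldsymbol\beta^\top=\begin{bmatrix}-\alpha^\top(I-A)&0\\PA&-I\end{bmatrix},\qquad\|A\|_\infty\le a.$$
For $(w_1,w_2)\in\mathbb R^r\times\mathbb R^p$ and $v=\alpha w_1+w_2$,
$$(I+\boldsymbol\beta^\top\boldsymbol\alpha)(w_1,w_2)=(\alpha^\top Av-\alpha^\top w_2,\ PAv).$$
The image lies in the subspace $\{\alpha^\top w_2=0\}$. On that subspace $v$ is a linear coordinate system, in which the map is $v\mapsto\alpha\alpha^\top Av+PAv=Av$. Products of $t$ such matrices thus have norm at most $Ca^{t-1}$, which verifies Definition 2.1(iii).

Finally, $\chi(z)=(\alpha_\perp^\top[z-H(z)],\,-\alpha^\top[z-H(z)])$. By (D.6), $\chi(\varphi(s))=(s,0)$, so $\varphi$ is the steady-state map of the model. It is positively homogeneous, whence $M_h=\mathbb E[\varphi(N)N^\top]$ for all $h$. The result follows from (D.5) and Theorem 3.1(ii). ∎

### D.2 Proof of Theorem 4.2

By Samelson, Thrall and Wesler (1958), the map $y\mapsto Ky^+-y^-$ is a bijection if all principal minors of $K$ are positive. Here the minors of orders one, two and three are $1$, $37$ and $1810$. Let $Y$ be the inverse map, which is continuous and piecewise linear. Then LIP holds, and
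$$\varphi(s)=\big(\gamma^{-1}Y^+(V_\epsilon s)-Y^-(V_\epsilon s),\ 0\big).$$
The identity $\gamma Ky^+-y^-=y+(\gamma K-I)y^+$ gives (3.2) with $d=3$. The response with no later shocks follows from $K\mathbf 1=10\cdot\mathbf 1$ and $V_\epsilon\mathbf 1=\epsilon\mathbf 1$.

For $\mathcal I\subset\{1,2,3\}$, let $\mathcal C_{\mathcal I}$ be the cone generated by the columns $K_i$, $i\in\mathcal I$, and the negative unit vectors $-e_i$, $i\notin\mathcal I$. These cones cover $\mathbb R^3$ and have disjoint interiors. On $\mathcal C_{\mathcal I}$, the coordinates of $Y^+(x)$ in $\mathcal I$ are $K_{\mathcal{II}}^{-1}x_{\mathcal I}$, and the others are zero. The entries of $K_{\mathcal{II}}^{-1}$ sum to $1$, $-7/37$ and $3/10$ when $|\mathcal I|=1,2,3$ respectively.

Both $K$ and $V_\epsilon$ commute with cyclic permutations of the coordinates. Hence $\mathbb P(V_\epsilon N\in\mathcal C_{\mathcal I})=w_{|\mathcal I|}$ depends only on $|\mathcal I|$, and
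$$\mathbb E\,(\partial_{\mathbf 1}Y^+)(V_\epsilon N)=\lambda\mathbf 1,\qquad\lambda=w_1-\tfrac7{37}w_2+\tfrac1{10}w_3.$$
Differentiating $KY^+(x)-Y^-(x)=x$ gives $-\mathbb E\,(\partial_{\mathbf 1}Y^-)(V_\epsilon N)=(1-10\lambda)\mathbf 1$. By Theorem 3.1,
$$G_h(u;\mathfrak z)\to\epsilon\,(\lambda/\gamma+1-10\lambda)\,u.\tag{D.7}$$

It remains to show that $\lambda<0$ for small $\epsilon$. As $\epsilon\to0$, $V_\epsilon N$ converges to a standard Gaussian vector on the plane $\mathbf 1^\perp$. No generator lies in this plane, so the boundaries of the cones meet it in finitely many rays. The weights therefore converge to the angles of the planar sections, divided by $2\pi$.

The cones $\mathcal C_\emptyset$ and $\mathcal C_{\{1,2,3\}}$ meet the plane only at zero. Thus in the limit $w_3=0$ and $w_1+w_2=\frac13$. The section of $\mathcal C_{\{1\}}$ is generated by
$$K_1-10e_2=(1,2,-3)^\top,\qquad K_1-10e_3=(1,12,-13)^\top.$$
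These vectors have inner product $64$ and squared norms $14$ and $314$. Their angle is $\arctan(\sqrt{300}/64)<0.28$, so the limit of $w_1$ is less than $0.045$. Consequently
$$\lim_{\epsilon\to0}37\lambda=44\lim_{\epsilon\to0}w_1-\tfrac73<1.98-\tfrac73<0.$$
For small $\epsilon$, both conclusions now follow from (D.7), with $\gamma_*=-\lambda/(1-10\lambda)$. ∎

### D.3 Proof of Theorem 5.2

Identify $\mathbb R^4$ with $\mathbb C^2$, and write $s=(w_1,w_2)$. We construct two positively homogeneous maps that are orthogonal, under the Gaussian law, to all polynomials of degree less than $n$ in the real coordinates. The first makes $f_0$ invertible, and the second controls the distortion.

**The first map.** Lazarev and Lieb (2013, Theorem 1.1) show that, given finitely many integrable functions on $[0,1]$, there is a real $\tau\in C_c^\infty(0,1)$ such that each function integrates to zero against $e^{\mathrm i\tau}$.

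Let $T(s)=|w_1|^2/\|s\|^2$. Then $T(N)$ is uniform on $[0,1]$. Apply the cited theorem to the real and imaginary parts of the components of
$$t\mapsto\mathbb E[N\,Q(N)\mid T(N)=t]\in\mathbb C^2,$$
where $Q$ runs over the monomials of degree less than $n$. Define
$$R(s)=e^{\mathrm i\tau(T(s))}s,\qquad R(0)=0.$$
Then $\mathbb E[R(N)Q(N)]=0$ for each such $Q$. The map $R$ is positively homogeneous and smooth away from zero, and hence Lipschitz. It preserves $T$, so its inverse has the same form with $-\tau$ in place of $\tau$. Thus $R$ is a bi-Lipschitz homeomorphism.

**The second map.** For $w=|w|e^{\mathrm i\vartheta}$, let
$$\Lambda(w)=|w|\,(e^{\mathrm in\vartheta},e^{\mathrm i(n+1)\vartheta}).$$
Polynomials of degree less than $n$ contain only angular frequencies smaller than $n$ in absolute value, so they are orthogonal to $\Lambda$. The radial and tangential derivatives of $\Lambda$ are orthogonal, with squared norms $2$ and $n^2+(n+1)^2$. Its squared Lipschitz constant is therefore $n^2+(n+1)^2$.

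For a lower bound, write $\Lambda(w)=(y_1,y_2)$ and $\Lambda(w')=(y_1',y_2')$, where $0<|w'|\le|w|$. Put $\xi=y_1/|y_1|$ and $\xi'=y_1'/|y_1'|$. Then $w=y_2\bar\xi$, $w'=y_2'\bar\xi'$, and
$$|y_1-y_1'|^2=(|w|-|w'|)^2+|w||w'||\xi-\xi'|^2\ge|w'|^2|\xi-\xi'|^2.$$
It follows that
$$|w-w'|\le|y_2-y_2'|+|w'||\xi-\xi'|\le\sqrt2\,\|\Lambda(w)-\Lambda(w')\|.$$
This extends to $w'=0$ by continuity.

**The model.** Set
$$\varphi(s)=\big(\epsilon R(s),\Lambda(w_1),\Lambda(w_2)\big)\in\mathbb R^4\times\mathbb R^8,\qquad f_0^{-1}(s,v)=\varphi(s)+(0,v),$$
for $v\in\mathbb R^8$. This triangular map is a bi-Lipschitz homeomorphism, so (4.2) satisfies LIP and has steady-state map $\varphi$. For small $\epsilon>0$ we have $\underline\ell\ge1/\sqrt2$ and $\overline\ell\le\sqrt2(n+1)$. Hence $\kappa\le2(n+1)$.

By construction, $\partial^jW_\varphi(0)=\mathbb E[\varphi(N)\mathrm{He}_j(N)]=0$ for $|j|<n$. Thus $W_\varphi(x)=O(\|x\|^n)$ near zero. With Gaussian shocks and $h\ge1$, homogeneity gives
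$$\mathbb Ez_h(u;\mathfrak z)=\mathbb E\varphi(s_0+\sqrt hN)=\sqrt h\,W_\varphi(s_0/\sqrt h)=O(h^{-(n-1)/2}).$$
The same bound holds with $u=0$, and subtracting completes the proof. ∎
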